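# The Effect of Eulerian Structure and Action Models on Goal-Directed Exploration in Probabilistic State Spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** action models, complexity, Eulerian state spaces, goal-directed exploration, greedy exploration, probabilistic state spaces, real-time search, self-repelling walks

## Abstract

An agent has to reach a goal in an unknown state space with $n$ states, $e$ state-action pairs, and depth $d$. Koenig and Simmons proved that $O(ed)$ actions suffice in deterministic state spaces, and in general the linear dependence on $d$ is unavoidable. Deterministic Eulerian state spaces are a classical exception. However, the algorithms that exploit their structure retrace paths, which an agent cannot do when outcomes are random.

We show that Eulerian structure still helps in this case. Assume that all nonzero transition probabilities are at least $p$ and that the agent has an action model, meaning that it sees the outcome probabilities of the actions in its current state. Then a simple real-time algorithm reaches a goal after $O(e\,d^{3/4}p^{-1/4})$ expected actions in every Eulerian probabilistic state space. In undirected ones, greedy exploration needs $O(\sqrt{end\log(2d)/p})$ expected actions. For a bounded number of actions per state, this is optimal up to the factor $\sqrt{\log(2d)}$.

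Without an action model, the undirected bound survives up to a logarithmic factor if the number of actions per state is bounded and all probabilities are multiples of a known constant. It fails by a polynomial factor for arbitrary probabilities. For Eulerian state spaces in general, we place the optimal exponent of $d$ between $1/2$ and $3/4$ but do not determine it.

---

This report studies which probabilistic state spaces are easier to explore than the worst case. Koenig and Simmons [11] asked how to tell easy reinforcement-learning problems from hard ones and how much an action model helps. We address both questions for state spaces in which random actions preserve the uniform distribution over state-action pairs.

We use the following definitions. A finite set $S$ of $n$ states contains a set $G$ of goal states and a start state outside $G$. Every state $s$, including every goal state, has a finite nonempty set $A(s)$ of actions. The set $X$ of state-action pairs has size $e$. Executing $x=(s,a)$ leads from $s_x:=s$ to state $y$ with probability $P_x(y)$, and $P_xV:=\sum_yP_x(y)V(y)$. All nonzero probabilities are at least $p$.

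The goal distance $gd(s)$ is the smallest expected number of actions with which a fully informed agent reaches $G$ from $s$. We assume that the depth $d:=\max_s gd(s)$ is finite, and we fix a stationary deterministic policy $\pi$ that attains all goal distances [3].

Let $c(s,y):=\sum_{a\in A(s)}P_{(s,a)}(y)$. The state space is

- *Eulerian* if $\sum_{x\in X}P_x(s)=|A(s)|$ for all $s$, and
- *undirected* if $c(s,y)=c(y,s)$ for all $s$ and $y$.

Undirected state spaces are Eulerian, and both notions have their usual meaning for deterministic actions. A state space is Eulerian, for example, if every action applies a random permutation to the states. A gridworld remains undirected if the chosen action is replaced, with a fixed probability, by a uniformly random one.

The agent can tell states apart and recognizes a goal state when it enters it. It cannot be reset, and it does not know $n$, $e$, $d$, or $p$. It *has an action model* if, in state $s$, it is told $P_{(s,a)}$ for all $a\in A(s)$. This is the information used by real-time dynamic programming [2]. It reveals nothing about the actions of unvisited states.

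Earlier bounds for these state spaces are, to our knowledge, at least linear in $d$. The potential argument of [11] gives $O(nd)$ for real-time dynamic programming. A random walk needs $O(ed/p)$ actions in Eulerian state spaces. The regret bound of [13], which needs no action model, gives $\tilde O(ned)$ for a single trial. Without structural assumptions, $\Omega(nd)$ actions are necessary even with an action model: let a long one-way corridor lead to a binary tree whose leaves lead back to the start, and hide the goal in a leaf.

Deterministic Eulerian state spaces, in contrast, can be explored with $O(e)$ actions [7]. Bukh and Dubroff [5] study a related problem, covering a graph with a random walk that can occasionally be steered. In our setting the agent may have no control at all in large parts of the state space.

For constant $p$ and a bounded number of actions per state, we prove the following worst-case bounds on the expected number of actions.

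| Probabilistic state spaces | Action model | Upper bound | Lower bound |
|---|---|---|---|
| Eulerian | yes | $O(nd^{3/4})$, Theorem 5 | $\Omega(n\sqrt d)$, Theorem 9 |
| undirected | yes | $O(n\sqrt{d\log(2d)})$, Theorem 7 | $\Omega(n\sqrt d)$, Theorem 9 |
| undirected, probabilities multiples of a known constant | no | $O(n\sqrt d\log^{3/2}(nd))$, Theorem 8 | $\Omega(n\sqrt d)$, Theorem 9 |
| undirected | no | none proved here | $\Omega(nd^{4/7})$ on a family with $d=O(n^{7/4})$, Theorem 10 |

Several ideas come from earlier work. Our first algorithm resembles Thrun's counter-based exploration [14] and is a controlled version of the "true" self-avoiding walk [1]. Explicit invariant measures for continuous-time versions of that walk on lattices are known [15, 9], and Theorem 1 extends this idea to Eulerian probabilistic state spaces. Speeding up a walk with auxiliary variables is known as lifting [6], and testing against linear functions of such variables is a device from hypocoercivity [8]. Our other two algorithms are versions of greedy mapping [16] and of $E^3$ and R-max [10, 4]. Their analysis uses the packing argument for nearest-neighbor tours [12].

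We begin with the algorithm for Eulerian state spaces and obtain the main result, Theorem 5, from four preparatory theorems. We then turn to undirected state spaces and close with the lower bounds.

Two of the algorithms use *restarts*. They perform runs of $1,2,4,\ldots$ actions, each of which begins in the current state with empty memory. Suppose that every run of length at least $N\ge1$ reaches a goal with probability at least $3/5$, wherever it begins. If $2^j$ is the first such length, the expected total number of actions is at most

$$2^j+\sum_{i\ge0}2^{j+i}(2/5)^i=6\cdot2^j\le12N.\tag{1}$$

Algorithm **Alg1** has an action model and uses restarts. During a run it keeps a value $U(s)$ for every state, initially zero. It also keeps a weight $\omega_x$ for every pair, drawn on first use as the sum of two independent exponential variables of mean one. In a non-goal state $s$ it does the following.

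1. For every pair $x$ with $s_x=s$, set $r_x:=\omega_x\exp(P_xU-U(s))$ and $\kappa_x:=1-P_x(s)$.
2. For each of these pairs, draw a fresh exponential variable $E_x$ of mean one. Set $t_x:=\kappa_x^{-1}\ln(1+\kappa_xE_x/r_x)$, or $t_x:=E_x/r_x$ if $\kappa_x=0$.
3. Choose the pair $x$ with the smallest $t_x$, set $U(s):=U(s)-t_x$, and execute $x$.

(Like real-time dynamic programming with action penalties, Alg1 looks one action ahead, prefers successors with large values, and lowers only the value of its current state. It stores no map.)

For the analysis, we let a single run continue forever, also through goal states, and view it in continuous time. While the agent is in state $z$, the value $U(z)$ decreases at unit speed, and every pair $x$ with $s_x=z$ is executed at its current rate $r_x$. After time $t$ this rate has grown by the factor $\exp(\kappa_xt)$, so Steps 2 and 3 sample exactly this process.

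Define $r_x:=\omega_x\exp(P_xU-U(s_x))$ and $\theta_x:=\ln r_x$ for all $x\in X$, and let $Z_t$ be the state at time $t$. Then $(Z_t,\theta(t))$ is a Markov process. In state $z$, the vector $\theta$ moves with the constant velocity $v_z$ given by

$$v_z(x):=\mathbf 1[s_x=z]-P_x(z).$$

Up to time $t$, all rates are at most $\exp(t)\max_x\omega_x$, so only finitely many actions occur in finite time. The rates of the available actions do not decrease while the agent waits, so infinitely many actions occur overall.

Initially, $\theta$ has the density $\gamma(\theta)=\prod_x\exp(2\theta_x-r_x)$. We write $\mathbb E_\gamma$ for integration against $\gamma$. The coordinates are independent, and

$$\mathbb E_\gamma r_x=2,\qquad \mathbb E_\gamma r_x^{-1}=1,\qquad \operatorname{Var}_\gamma\theta_x=\sum_{j\ge2}j^{-2}<1.\tag{2}$$

For a measurable function $F(z,\theta)$, let $\partial F(z,\theta)$ be its derivative in direction $v_z$, and define

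$$\mathcal LF(z,\theta):=\partial F(z,\theta)+\sum_{x:\,s_x=z}r_x\bigl(P_xF(\cdot,\theta)-F(z,\theta)\bigr).$$

We call $F$ *regular* if $F(z,\cdot)$ is locally absolutely continuous on all lines with direction $v_z$, and $|F|+|\partial F|$ is almost everywhere at most a constant times $(1+\|\theta\|)(1+\sum_xr_x)$.

**Theorem 1** *If the state space is Eulerian and $F$ is regular, then $\sum_z\mathbb E_\gamma\mathcal LF(z,\theta)=0$.*

Proof: The Eulerian property says that $\sum_xv_z(x)=0$. The derivative of $\gamma$ in direction $v_z$ is therefore

$$\gamma\sum_xv_z(x)(2-r_x)=-\gamma\sum_xv_z(x)r_x.$$

By regularity, $F(z,\cdot)\gamma$ and its derivative in this direction are integrable. Hence the derivative integrates to zero on almost every line, which gives

$$\mathbb E_\gamma\partial F(z,\theta)=\mathbb E_\gamma\Bigl[F(z,\theta)\sum_xv_z(x)r_x\Bigr].$$

Summed over $z$, the right-hand side equals $\sum_x\mathbb E_\gamma[r_x(F(s_x,\theta)-P_xF(\cdot,\theta))]$. This cancels the remaining terms of $\sum_z\mathbb E_\gamma\mathcal LF$. ∎

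**Theorem 2** *Let $q:S\to[0,\infty)$, and let $\zeta(z,\theta)\ge0$ be bounded and measurable. If*

$$h(z,\theta):=\mathbb E_{z,\theta}\int_0^\infty\zeta(Z_t,\theta(t))\exp\Bigl(-\int_0^tq(Z_{t'})\,dt'\Bigr)dt$$

*is bounded, then $h$ is regular and $\mathcal Lh=qh-\zeta$ almost everywhere. Moreover, $h^2$ is regular, and so is $\varphi h$ for every affine function $\varphi$ of $\theta$.*

Proof: Fix $(z,\theta)$ and let

$$\rho(t):=\exp\Bigl(-\int_0^t\Bigl(q(z)+\sum_{x:\,s_x=z}\exp(\theta_x+t'v_z(x))\Bigr)dt'\Bigr).$$

Conditioning on the first action, if it occurs before time $t$, yields

$$h(z,\theta)=\int_0^t\rho(t')\Bigl[\zeta+\sum_{x:\,s_x=z}r_xP_xh\Bigr](z,\theta+t'v_z)\,dt'+\rho(t)\,h(z,\theta+tv_z).$$

Since $\rho$ is smooth and positive, $h(z,\theta+tv_z)$ is locally absolutely continuous in $t$. Differentiating gives $\mathcal Lh=qh-\zeta$ at almost every point of the line. This equation bounds $|\partial h|$ by a constant times $1+\sum_xr_x$. The claims about regularity now follow from the product rule. ∎

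For a function $V:S\to\mathbb R$ and a pair $x$, define the drift $\Delta(x)$ and the step size $\sigma(x)\ge0$ by

$$\Delta(x):=V(s_x)-P_xV,\qquad \sigma(x)^2:=\sum_yP_x(y)\bigl(V(y)-V(s_x)\bigr)^2.$$

The next theorem bounds the failure probability of Alg1 by a function with small steps and even smaller drifts, for all actions at once. Theorem 4 then shows that not even the optimal policy can change such a function quickly. We write $\nu V:=\sum_y\nu(y)V(y)$.

**Theorem 3** *Let the state space be Eulerian, let $s^0\notin G$, let $\nu$ be a distribution on $G$, and let $\lambda>0$. There is a function $V:S\to[0,1]$ such that*

1. *a run of Alg1 from $s^0$ reaches a goal within $10e/\lambda$ actions with probability at least $4/5-V(s^0)$,*
2. *$V(s^0)+9\,\nu V=1$,*
3. *$\sum_x\sigma(x)^2\le\lambda/2$, and*
4. *$\sum_x\Delta(x)^2\le100\lambda^2$.*

Proof: Add an alarm that has no influence on the agent and rings at rate $q(Z_t)$, where $q:=\lambda\mathbf 1_{s^0}+9\lambda\nu$. Let $u(z,\theta)$ be the probability, starting from $(z,\theta)$, that its first ring occurs in $s^0$. Set $V(z):=\mathbb E_\gamma u(z,\theta)$. Theorem 2 with $\zeta=\lambda\mathbf 1_{s^0}$ gives

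$$\mathcal Lu=qu-\lambda\mathbf 1_{s^0},\qquad\text{and hence}\qquad|\mathcal Lu(z,\theta)|\le q(z).\tag{3}$$

1. For $K\ge1$, let $h_K\le K^2$ be the function of Theorem 2 for the rate $q+1/K$ and for $\zeta=\min(K,\sum_{x:\,s_x=z}r_x)$. Then
$$\lambda\,\mathbb E_\gamma h_K(s^0,\theta)\le\sum_z\bigl(q(z)+1/K\bigr)\mathbb E_\gamma h_K(z,\theta)\overset{\text{Theorem 1}}{=}\sum_z\mathbb E_\gamma\zeta(z,\theta)\overset{(2)}{\le}2e.$$
As $K\to\infty$, the quantity $\mathbb E_\gamma h_K(s^0,\theta)$ increases to the expected number of actions before the first ring. This expectation is thus at most $2e/\lambda$. In particular, the alarm rings almost surely, and with probability at least $4/5$ it does so after at most $10e/\lambda$ actions. With probability $1-V(s^0)$, its first ring occurs in a goal state. A union bound gives the claim.

2. Apply Theorem 1 to $u$ and use (3).

3. Expanding the square shows that
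$$\mathcal L(u^2)(z,\theta)=2u\,\mathcal Lu(z,\theta)+\sum_{x:\,s_x=z}r_x\sum_yP_x(y)\bigl(u(y,\theta)-u(z,\theta)\bigr)^2.$$
Theorem 1 applied to $u^2$ therefore gives
$$\begin{aligned}\sum_{x,y}P_x(y)\,\mathbb E_\gamma\bigl[r_x(u(y,\theta)-u(s_x,\theta))^2\bigr]&=-2\sum_z\mathbb E_\gamma[u\,\mathcal Lu(z,\theta)]\\&\overset{(3)}{\le}2\lambda\,\mathbb E_\gamma\bigl[u(s^0,\theta)(1-u(s^0,\theta))\bigr]\le\lambda/2.\end{aligned}$$
By the Cauchy–Schwarz inequality and $\mathbb E_\gamma r_x^{-1}=1$, each expectation on the left is at least $(V(y)-V(s_x))^2$.

4. Let $C:=\sum_x\Delta(x)^2$ and $\varphi(\theta):=\sum_x\Delta(x)(\theta_x-\mathbb E_\gamma\theta_x)$. Since $\varphi$ does not depend on the state,
$$\mathcal L(\varphi u)(z,\theta)=\varphi\,\mathcal Lu(z,\theta)+u(z,\theta)\sum_x\Delta(x)v_z(x).$$
Furthermore, $\sum_zV(z)v_z(x)=\Delta(x)$. Thus
$$C\overset{\text{Theorem 1}}{=}-\sum_z\mathbb E_\gamma[\varphi\,\mathcal Lu(z,\theta)]\overset{(3)}{\le}10\lambda\,\mathbb E_\gamma|\varphi|\overset{(2)}{\le}10\lambda\sqrt C.\qquad∎$$

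**Theorem 4** *Let $\nu$ be the distribution of the goal state that $\pi$ reaches from $s^0$. If $V:S\to\mathbb R$ satisfies $\sum_x\Delta(x)^2\le C$ and $\sum_x\sigma(x)^2\le D$, then, for all $\alpha,\beta,w>0$,*

$$V(s^0)-\nu V\le d\alpha+\frac{d\beta^2}{2w}+\frac{Cw}{\alpha^2}+\frac{\sqrt{2CD/p}}{\alpha}+\frac{D\sqrt{2/p}}{\beta}.$$

Proof: We distort the scale of $V$ slightly, so that no action makes much expected progress on the new scale.

Let $I(x)$ be the smallest closed interval that contains $V(s_x)$ and the values of all possible outcomes of $x$. Suppose that it extends by $l$ below $V(s_x)$ and by $l'$ above it. Then $\sigma(x)^2\ge p(l^2+l'^2)$, so its length satisfies $|I(x)|\le\sqrt{2/p}\,\sigma(x)$.

Let $X_1:=\{x:|\Delta(x)|>\alpha\}$ and $X_2:=\{x:\sigma(x)>\beta\}$, and set $J_i:=\bigcup_{x\in X_i}I(x)$. Then $|X_1|\le C/\alpha^2$. The Lebesgue measures of the two unions satisfy

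$$|J_1|\le\sqrt{2/p}\,\sqrt{|X_1|D}\le\frac{\sqrt{2CD/p}}{\alpha},\qquad |J_2|\le\frac{D\sqrt{2/p}}{\beta}.\tag{4}$$

For real $t$, let $t^+$ be the smallest point of $J_1$ that is at least $t$, or $\infty$ if there is none. Define

$$\psi(t):=\min\Bigl(1,\ \frac{|[t,t^+)\setminus J_2|}{w}\Bigr),\qquad\Phi(t):=\int_0^t\psi.$$

These functions have three properties.

- We have $0\le\psi\le1$, and $\psi=0$ on $J_1$.
- For $t\le t'$ we have $t^+\le t'^+$, and hence $\psi(t)\le\psi(t')+|[t,t')\setminus J_2|/w$. Thus $\Phi$ is convex on every interval contained in $J_2$, and $\Phi(t)+t^2/(2w)$ is convex on $\mathbb R$.
- We have $\int_{\mathbb R}(1-\psi)\le|J_1|+|J_2|+|X_1|w$. Indeed, if $t\notin J_1\cup J_2$ and $\psi(t)<1$, then $t^+$ is the left endpoint of some $I(x)$ with $x\in X_1$. The points $t$ that belong to one such endpoint have measure at most $w$.

We claim that every pair $x$ satisfies

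$$\Phi(V(s_x))-P_x(\Phi\circ V)\le\alpha+\frac{\beta^2}{2w}.\tag{5}$$

There are three cases.

- If $x\in X_1$, then $\Phi$ is constant on $I(x)$, and the left-hand side is zero.
- If $x\in X_2\setminus X_1$, then $\Phi$ is convex on $I(x)$. By Jensen's inequality, $P_x(\Phi\circ V)\ge\Phi(P_xV)\ge\Phi(V(s_x))-\alpha$.
- Otherwise, the value of the outcome has variance at most $\beta^2$. Jensen's inequality for $\Phi(t)+t^2/(2w)$ gives $P_x(\Phi\circ V)\ge\Phi(P_xV)-\beta^2/(2w)$, and again $\Phi(P_xV)\ge\Phi(V(s_x))-\alpha$.

The policy $\pi$ executes at most $d$ actions in expectation. Summing (5) along its trajectory gives

$$\Phi(V(s^0))-\nu(\Phi\circ V)\le d\alpha+\frac{d\beta^2}{2w}.$$

Any two values of $t-\Phi(t)$ differ by at most $\int_{\mathbb R}(1-\psi)$. Adding this quantity and using (4) proves the theorem. ∎

**Theorem 5** *In every Eulerian state space, Alg1 (which uses an action model) reaches a goal state after*

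$$O\bigl(e\cdot\min\{d^{3/4}p^{-1/4},\ \sqrt{Bd}\}\bigr)$$

*expected actions. Here $B\le d$ is the largest expected number of actions that $\pi$ executes in any one state, over all start states. The implied constant is absolute.*

Proof: Let a run begin in $s^0$, and let $\nu$ be as in Theorem 4. Suppose that, for some $\lambda$ that does not depend on $s^0$, the function of Theorem 3 satisfies

$$V(s^0)-\nu V\le1/9.\tag{6}$$

Part 2 of Theorem 3 then gives $V(s^0)\le1/5$. By Part 1, the run succeeds within $10e/\lambda$ actions with probability at least $3/5$. By (1), Alg1 needs $O(e/\lambda)$ expected actions. We verify (6) for two choices of $\lambda$.

- Let $\lambda:=1/(90\sqrt{Bd})$, and let $g(x)$ be the expected number of executions of $x$ by $\pi$ from $s^0$. Then $\sum_xg(x)^2\le Bd$, and
$$V(s^0)-\nu V=\sum_xg(x)\Delta(x)\overset{\text{Theorem 3}}{\le}10\lambda\sqrt{Bd}=1/9.$$

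- If $pd<1$, then $\sqrt{Bd}\le d\le d^{3/4}p^{-1/4}$, and nothing remains to be shown. Otherwise, let $\lambda:=10^{-3}p^{1/4}d^{-3/4}$ and $\eta:=1/45$. Apply Theorem 4 with
$$C=100\lambda^2,\quad D=\frac\lambda2,\quad\alpha=\frac\eta d,\quad w=\frac{\eta^3}{100\lambda^2d^2},\quad\beta^2=\frac{\eta^4}{50\lambda^2d^3}.$$
Each of the first three terms equals $\eta$. The fourth and fifth terms are
$$\frac{10}{\eta}\sqrt{\frac{\lambda^3d^2}{p}}=450\cdot10^{-9/2}(pd)^{-1/8}<\eta,\qquad\frac{5\lambda^2d^{3/2}}{\eta^2\sqrt p}=5\cdot45^2\cdot10^{-6}<\eta.$$
The sum is at most $5\eta=1/9$. ∎

We now turn to undirected state spaces. For $W\supseteq G$, let $H(s,W)$ be the smallest expected number of actions needed to reach $W$ from $s$. Define

$$T:=\sqrt{8\,e\,n\,d\,(1+\ln d)/p}.$$

**Theorem 6** *Let the state space be undirected, let $z_1,\ldots,z_m$ be distinct non-goal states in any order, and let $W_i:=S\setminus\{z_1,\ldots,z_i\}$. Then*

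$$\sum_{i=1}^mH(z_i,W_i)\le T\qquad\text{and}\qquad\sum_{i=1}^m\sum_y\frac{c(z_i,y)}{|A(z_i)|}\,H(y,W_i)\le T.$$

Proof: Let an agent execute uniformly random actions until it is in $W_i$, but give up before each action with probability $1/(d+1)$. Let $f_i(s)$ be the probability that it gives up when started in $s$. Its expected number of actions is $d\,f_i(s)$, because at each decision an action is $d$ times as likely as giving up. If it follows $\pi$ after giving up, it reaches $G\subseteq W_i$. Thus

$$H(s,W_i)\le2d\,f_i(s).\tag{7}$$

The function $f_i$ vanishes on $W_i$. For $s\notin W_i$, conditioning on the first decision gives

$$\sum_yc(s,y)\bigl(f_i(s)-f_i(y)\bigr)=\frac{|A(s)|}{d}\bigl(1-f_i(s)\bigr).\tag{8}$$

In particular, $\sum_yc(z_i,y)f_i(y)\le|A(z_i)|f_i(z_i)$. By (7), both claims follow once we show $2d\sum_if_i(z_i)\le T$.

Define the inner product

$$\langle f,f'\rangle:=\frac12\sum_{s,y}c(s,y)\bigl(f(s)-f(y)\bigr)\bigl(f'(s)-f'(y)\bigr)+\frac1d\sum_s|A(s)|f(s)f'(s).$$

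Since $c$ is symmetric, (8) says that $\langle1-f_i,\mathbf 1_s\rangle=0$ for all $s\notin W_i$. In other words, $f_i$ is the orthogonal projection of the constant function $1$ onto the functions that vanish on $W_i$. These subspaces are nested. With $f_0:=0$, the differences $f_i-f_{i-1}$ are therefore orthogonal, and

$$\sum_i\|f_i-f_{i-1}\|^2\le\|1\|^2=e/d.\tag{9}$$

Join $s$ and $y$ by an edge if $c(s,y)>0$, in which case $c(s,y)\ge p$. Let $\ell_i\le d$ be the distance from $z_i$ to $W_i$ in this graph. The function $f_i-f_{i-1}$ equals $f_i(z_i)$ at $z_i$ and vanishes on $W_i$. The Cauchy–Schwarz inequality along a shortest path gives

$$f_i(z_i)\le\sqrt{\ell_i/p}\;\|f_i-f_{i-1}\|.\tag{10}$$

The states $z_i$ with $\ell_i\ge j$ have pairwise distance at least $j$, since all later states lie in $W_i$. The first $\lceil j/2\rceil$ states of their shortest paths thus form disjoint sets, so there are at most $2n/j$ such indices $i$. Summing over $j\le d$ gives $\sum_i\ell_i\le2n(1+\ln d)$. Hence

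$$2d\sum_if_i(z_i)\overset{(9),(10)}{\le}2d\sqrt{\frac{2n(1+\ln d)}{p}\cdot\frac ed}=T.\qquad∎$$

Algorithm **Alg2** has an action model and is greedy. Whenever it is in a non-goal state for the first time, it computes a policy that minimizes the expected number of actions until it enters an unvisited state, and follows that policy. (Only the transition probabilities of visited states enter this computation.)

**Theorem 7** *In every undirected state space, Alg2 reaches a goal state after at most $T=\sqrt{8end(1+\ln d)/p}$ expected actions.*

Proof: Let $z_1,\ldots,z_m$ be the visited non-goal states in the order of their first visits. Given the history up to the first visit of $z_i$, the expected number of actions until the next new state is $H(z_i,W_i)$. The expected total is therefore $\mathbb E\sum_iH(z_i,W_i)$. By Theorem 6, this sum is at most $T$ for every order that can occur. ∎

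Algorithm **Alg3** has no action model but knows an integer $k$ such that all transition probabilities are multiples of $1/k$. It uses restarts. In a run of length $N$, it sets $M:=\lceil2k^2\ln(10kN)\rceil$ and calls a state *known* once each of its actions has been executed $M$ times. It then estimates the transition probabilities of that state by rounding the observed frequencies to the nearest multiples of $1/k$.

In an unknown state, Alg3 executes a least-tried action. In a known state, it follows a policy that, according to its estimates, minimizes the expected number of actions until it enters an unknown state. It acts arbitrarily if the estimates do not define such a policy.

**Theorem 8** *Let the state space be undirected, with at most $b$ actions per state and with transition probabilities that are multiples of $1/k$. Then Alg3 reaches a goal state after $O(k^2bT\log(kbT))$ expected actions, where $T$ is evaluated at $p=1/k$. For constant $b$ and $k$, this is $O(n\sqrt d\log^{3/2}(nd))$.*

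Proof: First consider an idealized run that is never cut off and is given the true probabilities of a state once that state is known. Order the non-goal states $z_1,z_2,\ldots$ by the time at which they become known, with those that never do at the end.

After an action has been tried in the unknown state $z_i$, the set of unknown states contains $W_i$. If the outcome is $y$, the expected number of actions until the agent is next in an unknown state is thus at most $H(y,W_i)$. Each action is tried at most $M$ times while its state is unknown. The expected length of the idealized run is therefore at most

$$Me+M\,\mathbb E\sum_i\sum_yc(z_i,y)H(y,W_i)\overset{\text{Theorem 6}}{\le}M(e+bT)\le2MbT.$$

A pair has at most $k$ possible outcomes. By Hoeffding's inequality, rounding misestimates it with probability at most $2k\exp(-M/(2k^2))\le1/(5N)$. At most $N$ pairs are tried, so the actual run agrees with the idealized one for its first $N$ actions with probability at least $4/5$.

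By Markov's inequality, the actual run then succeeds with probability at least $3/5$ whenever $N\ge10MbT$. This holds for all $N$ above a constant multiple of $k^2bT\log(kbT)$, and (1) applies. ∎

**Theorem 9** *Let $k\ge2$ and $L\ge1$ be integers, let $p=1/k$, and let $K$ be a power of two with $2\le K\le2^L$. There is a family of undirected state spaces with $n=KL+2K-1$ states, depth $d\le3kL^2$, at most three actions per state, and probabilities that are multiples of $p$, with the following property. Every algorithm, even a randomized one with an action model, needs at least $n\sqrt{d/p}\,/21$ expected actions on some member of the family.*

Proof: The agent starts at the root of a complete binary tree with $K$ leaves, whose edges can be traversed deterministically in both directions. Each leaf is position $0$ of its own line $0,1,\ldots,L$. Every position has one line action, which moves to each neighboring position with probability $p$ and otherwise stays. The goal is the far end of one of the lines.

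The expected number of line actions needed to traverse a line in either direction is $kL(L+1)/2$. Hence $d\le kL(L+1)+2\log_2K\le3kL^2$.

Choose the goal uniformly at random. The order in which the algorithm would visit the far ends in the absence of a goal does not depend on this choice. If its expected number of actions is finite, it therefore visits at least $K/2$ far ends in expectation.

Give a line the potential $kL(L+1)/2$ once its far end has been visited. Before that, give it the potential $ki(i+1)/2$ if the agent is at its position $i$, and $0$ if the agent is elsewhere. A line action in an unfinished line raises the total potential by exactly one in expectation. All other actions leave it unchanged.

The expected number of actions is thus at least the expected final potential, which is at least $KkL^2/4$. Finally, $n\le3KL$ and $\sqrt{d/p}\le\sqrt3\,kL$, which gives the claim. ∎

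**Theorem 10** *For all large $L$, there is a family of undirected state spaces with $n=2L+1$ states, at most two actions per state, $p\ge1/4$, and $d=O(n^{7/4})$, with the following property. Every algorithm without an action model needs $\Omega(n^2)=\Omega(nd^{4/7})$ expected actions on some member of the family. In comparison, $T=O(n^{15/8}\sqrt{\log n})$ on this family.*

Proof: The states are $-L,\ldots,L$, and the start state is $0$. The two ends are goal states, each with one action that leads to its neighbor. Let $\delta:=\varepsilon L^{-3/4}$ for a small constant $\varepsilon\le1/2$.

Every other state $i$ has a hidden sign $\xi_i$ and two actions $a\in\{-1,1\}$. Action $a$ moves right with probability $(1+\delta a\xi_i)/2$ and left otherwise. Then $c(i,i\pm1)=1$, so the state space is undirected. An informed agent can maintain a drift of $\delta$ toward the nearer end, so $d\le L/\delta$.

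Choose the signs independently and uniformly. Let $Z_t$ now denote the state after $t$ actions, and let $\mu_t$ be the expectation of $Z_{t+1}-Z_t$ given the history and the chosen action.

Given $\xi_i$, the products of action and displacement observed in state $i$ are independent signs with mean $\delta\xi_i$, whichever actions are chosen. We may draw them in advance. Let $Y_{i,j}$ be the sum of the first $j$ of them, so that $\mathbb EY_{i,j}^2\le j+\delta^2j^2$. After $j$ actions in state $i$, the posterior mean of $\xi_i$ is $\tanh(Y_{i,j}\operatorname{artanh}\delta)$. The next action in that state therefore has

$$|\mu_t|\le2\delta^2|Y_{i,j}|.\tag{11}$$

Let $\tau$ be the first time at which a goal has been reached, or $\lfloor L^2/16\rfloor$ actions have been executed, or the sum of the $|\mu_t|$ has reached $L/4$. Let $N_i$ be the number of actions executed in state $i$ before $\tau$. Summing the changes of $|Z_t-i|$ gives

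$$N_i=|Z_\tau-i|-|i|-\sum_{t<\tau}\operatorname{sign}(Z_t-i)\,(Z_{t+1}-Z_t).$$

Since $\sum_{t<\tau}|\mu_t|\le L$, the count $N_i$ is at most $2L$ plus a martingale with at most $L^2$ increments, each of size at most $2$. Azuma's inequality gives $\Pr(N_i>2L+y)\le\exp(-y^2/(8L^2))$ for $y\ge0$. By (11) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{t<\tau}|\mu_t|\le2\delta^2\sum_i\sum_{j\ge0}\sqrt{(j+\delta^2j^2)\Pr(N_i>j)}=O\bigl(\delta^2L(L^{3/2}+\delta L^2)\bigr)=O(\varepsilon^2L).$$

Choose $\varepsilon$ so that this is at most $L/16$. Then $\sum_{t<\tau}|\mu_t|\ge L/4$ has probability at most $1/4$. The martingale $Z_\tau-\sum_{t<\tau}\mu_t$ has variance at most $L^2/16$, so its absolute value reaches $3L/4$ with probability at most $1/9$.

If neither event occurs, no goal is reached within $\lfloor L^2/16\rfloor$ actions. The expected number of actions, averaged over the signs, is therefore $\Omega(L^2)$. ∎

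Two questions remain open. With an action model, Theorems 7 and 9 determine the exponent of $d$ for undirected state spaces, but for Eulerian ones Theorems 5 and 9 only confine it to $[1/2,3/4]$. Without an action model, we have no bound that is sublinear in $d$ beyond the case of Theorem 8.
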